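# Distributed robust learning in every symmetric geometry: near-minimax Byzantine mirror descent in polynomial time

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study stochastic convex optimization in a normed space with $m$ worker machines, a fraction $\alpha<1/2$ of which are Byzantine. In the known bound for Byzantine mirror descent, the faults cost $\alpha/\sqrt T$ after $T$ rounds, multiplied by the radius of the mirror map. On the cube and on the spectral-norm ball this radius is polynomial in the dimension, so a constant fraction of faults cancels the gain from collaboration. We remove this factor with a polynomial-time algorithm. For every symmetric norm on vectors and every unitarily invariant norm on matrices, and for $\alpha$ bounded away from $1/2$, the statistical error is $\tilde O(\tau/\sqrt{mT}+\alpha/\sqrt T)$, where $\tau$ is an explicit constant of the norm. We prove that this is minimax optimal up to logarithmic factors. For an arbitrary norm on $\mathbb R^d$, supplied with its John ellipsoid, the upper bound holds with $\sqrt d$ in place of $\tau$. The algorithm tests whether the earlier reports of the machines predict their later ones, using a semidefinite program whose constraints come from the reports themselves.**

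## I. Introduction

The choice of norm is a central design decision in high-dimensional learning. Exponential weights is adapted to the $\ell_1$ norm, sign descent to the $\ell_\infty$ norm, and orthogonalized matrix updates to the spectral norm. When gradients come from many machines, some of which may lie, one would like to make this choice freely and pay the same price for the faults in every case.

Ding, Wei, and Jovanović [1] pursued this goal with Byzantine mirror descent. They showed that the dimension enters only mildly when the dual norm is smooth or nearly smooth. Many useful dual norms, including $\ell_1$ and the nuclear norm, are far from smooth. In such a norm the accumulated noise of one good machine is large, and a faulty machine can hide an equally large drift behind it. The drift becomes visible when many machines are examined along a common direction. Finding that direction is a nonconvex problem over the unit ball, and this is the obstacle we address.

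### A. System model

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. After rescaling, the parameter space $\mathcal W$ is a compact convex subset of the unit ball. The population loss $F(w)=\mathbb E_{\zeta\sim\mathcal D}f(w;\zeta)$ is convex and $L$-smooth, that is, $\|\nabla F(w)-\nabla F(w')\|_*\le L\|w-w'\|$. Let $w^\star$ minimize $F$ over $\mathcal W$.

In each of $T\ge2$ rounds, the master broadcasts a point $w$. Every machine in a fixed unknown set $\Omega\subseteq[m]$ draws a fresh independent sample and returns $\nabla f(w;\zeta)$. The other $q=\alpha m<m/2$ machines return arbitrary vectors. They may collude, and they see everything drawn so far, including the samples of the current round. An upper bound on the number of faults suffices, since good machines can be counted as faulty.

### B. Related work

The closest work is [1], which extends the Euclidean algorithm of Alistarh, Allen-Zhu, and Li [2]. Let $V$ bound the gradient noise in the dual norm, and let $R$ be the radius of the mirror map. On the unit ball, with the best stepsize, [1, Theorem 10] gives

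$$\tilde O\Big(\frac{LR^2}{T}+\frac{VR^2}{\sqrt{mT}}+\frac{\alpha VR}{\sqrt T}\Big).\tag{1}$$

For constant $\alpha$, the last term is the error of one machine learning alone. The coordinatewise rules of [3] also have a dimension factor in their Byzantine term. The spectral filters in [4], [5] measure error in the Euclidean norm, and conversion to $\ell_1$ or to the nuclear norm costs a power of the dimension. A recent analysis of robust Muon [6] allows arbitrary norms and heterogeneous data, but takes a robust aggregation rule as a premise.

Robust mean estimation in general norms is well studied statistically [7], [8], without polynomial running times. The efficient method of [9] has error of order $\sqrt\alpha$ and requires approximate maximization of quadratic forms over a norm ball. That task is already hard for estimation in $\ell_4$, under the exponential time hypothesis [10]. For learning a discrete distribution in $\ell_1$ from untrusted batches [11], Jain and Orlitsky [12] reach $\tilde O(\alpha/\sqrt T)$ in polynomial time by comparing two estimates of a variance. Our main test is a relative of theirs.

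We also use several known techniques:

- filtering of outliers by scores [13], and its online use with a recursion over time [14];
- the semidefinite rounding of [15];
- Gaussian perturbation of a direction [16];
- decomposition of a vector into levels, used for statistical queries in [17], [18];
- accelerated mirror descent [19].

### C. Our contributions

For every symmetric or unitarily invariant norm, we give a polynomial-time algorithm with error

$$\tilde O\Big(L\min\Big\{\frac1T,\frac{\tau^2}{T^2}\Big\}+\frac{V\tau}{\sqrt{(1-2\alpha)mT}}+\frac{\alpha V}{\sqrt T}\Big).\tag{2}$$

The constant $\tau$ is defined in (9), and every mirror map on the unit ball has $R\ge\tau/\sqrt2$. For $\alpha$ bounded away from $1/2$, we prove a matching lower bound for the last two terms, valid for all algorithms. To our knowledge, no polynomial-time algorithm was known to attain these terms even on the spectral-norm ball. The table lists the statistical terms for $V=1$, without logarithms.

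| Unit ball | Bound (1) | Bound (2) |
|---|---|---|
| $\ell_\infty^s$, or $s\times s$ spectral norm | $\frac{s}{\sqrt{mT}}+\frac{\alpha\sqrt s}{\sqrt T}$ | $\frac{\sqrt s}{\sqrt{mT}}+\frac{\alpha}{\sqrt T}$ |
| $\ell_p^s$, or $s\times s$ Schatten-$p$, $p>2$ | $\frac{s^{1-2/p}}{\sqrt{mT}}+\frac{\alpha s^{1/2-1/p}}{\sqrt T}$ | $\frac{s^{1/2-1/p}}{\sqrt{mT}}+\frac{\alpha}{\sqrt T}$ |

For an arbitrary norm with a given John ellipsoid, (2) holds with $\sqrt d$ in place of $\tau$. Thus, in every geometry, polynomial dependence on the dimension can be confined to the term that shrinks as machines are added.

Two ideas lead to these results. First, every report, faulty or not, can be forced into the dual unit ball. The search over the primal ball can therefore be replaced by a search over the directions along which all *received* reports are bounded. This larger set has a useful semidefinite relaxation. Second, every unitarily invariant pairing splits, through nonlinear feature maps, into a Euclidean part of size $\tilde O(\tau)$ and an operator-norm part of size $\tilde O(1)$.

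### D. Organization of the paper

Section II collects the tools, and Section III describes the algorithm. Section IV proves a bound for general norms. Section V treats symmetric and unitarily invariant norms, and Section VI concludes. The supporting proofs are in the Appendix.

## II. Preliminaries

We write $n=m-2q$ and $\varrho=m/n$. The symbol $\lesssim$ hides absolute constants. For matrices, $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_{\rm op}$ denote the nuclear, Frobenius, and operator norms.

*Assumption 1:* For every $w\in\mathcal W$, we have $\mathbb E\nabla f(w;\zeta)=\nabla F(w)$ and $\|\nabla f(w;\zeta)-\nabla F(w)\|_*\le V$ almost surely.

*Definition 1:* A mirror map of radius $R$ is a differentiable convex function $\Phi$ that is $1$-strongly convex on $\mathcal W$ with respect to $\|\cdot\|$ and satisfies $\max_{\mathcal W}\Phi-\min_{\mathcal W}\Phi\le R^2$. Its Bregman divergence is denoted by $D$.

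*Definition 2:* Let $\kappa,\beta\ge1$. A $(\kappa,\beta)$-splitting of size $r$ is a pair of Borel maps on the dual unit ball: $\phi$, with values in $\mathbb R^r$, and $\chi$, with values in matrices having at most $r$ rows and columns. We require $\|\phi(x)\|_2\le1$ and $\|\chi(x)\|_{\rm op}\le1$. Moreover, for each $\|w\|\le1$ there must exist $a_w,U_w$ with $\|a_w\|_2\le\kappa$ and $\|U_w\|_1\le1$ such that, for all $\|x\|_*\le1$,

$$\langle x,w\rangle=\beta\big(\langle\phi(x),a_w\rangle+\langle\chi(x),U_w\rangle\big),\qquad|\langle\phi(x),a_w\rangle|\le1.\tag{3}$$

The maps need not be linear, and the algorithm never computes $a_w$ or $U_w$. We fix a splitting and a failure probability $\delta\in(0,1)$, and set

$$\Lambda=\log(100\,mrT/\delta).$$

The algorithm maintains weights $p\in[0,1]^m$ with total $|p|=\sum_ip^i$. For $Y,Y'\in\mathbb R^m$, put $\langle Y,Y'\rangle_\Omega=\sum_{i\in\Omega}Y_iY'_i$ and

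$$\operatorname{Cov}_p(Y,Y')=\sum_ip^iY_iY'_i-\frac{\langle p,Y\rangle\langle p,Y'\rangle}{|p|}.$$

Adding a constant to all entries of $Y$ or of $Y'$ does not change this quantity. Also, $\operatorname{Cov}_p(Y,Y)=\min_\theta\sum_ip^i(Y_i-\theta)^2$ cannot increase when $p$ decreases.

*Definition 3:*

1. The weights $p$ are *safe* if $\sum_{i\in\Omega}(1-p^i)\le\frac12\sum_{i\notin\Omega}(1-p^i)$.
2. A vector $Y$ is *$(b,k)$-regular* if $\sum_{i\in\Omega}(|Y_i|-b)_+^2\le k^2$.
3. The *exposure* of $Y$ is
$$\Gamma_p(Y)=\max_{S\subseteq\Omega,\,|S|\le2q}\ \sum_{i\in S}Y_i^2+\sum_{i\notin\Omega}p^iY_i^2.$$

Safe weights satisfy

$$\|\mathbf 1-p\|_1\le2q,\quad\|p-\mathbf 1_\Omega\|_1\le q,\quad|p|\ge\frac m4,\quad\sum_{i\notin\Omega}p^i\le\frac{|p|}2.\tag{4}$$

The $(b,k)$-regular vectors form a convex set, and for them the first term of the exposure is at most $4qb^2+2k^2$. If $u\in[-1,1]^m$ has $\|u\|_1\le2q$ and $|u_i|\le p^i$ for $i\notin\Omega$, then

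$$\sum_i|u_i|Y_i^2\le\Gamma_p(Y),\qquad|\langle u,Y\rangle|\le\sqrt{\|u\|_1\Gamma_p(Y)}.\tag{5}$$

**Lemma 1:** Let $Y\in\mathbb R^m$ and $\Theta\ge0$ be random. Suppose that $\mathbb E\exp(\langle\sigma,Y\rangle_\Omega-4\|\sigma\|_2^2-\Theta)\le1$ for all $\sigma\in\mathbb R^\Omega$. Then, for each $s>0$, the vector $Y$ is $(9\sqrt\Lambda,4\sqrt{\Theta+s})$-regular with probability at least $1-2e^{-s}$.

*Proof:* See Appendix A. ∎

We also use the matrix Azuma inequality [20, Theorem 7.1], applied to the symmetric dilation. If matrix martingale differences $X_t$ have at most $r$ rows and columns and $\|X_t\|_{\rm op}\le c_t$, then

$$\mathbb P\Big(\Big\|\sum_tX_t\Big\|_{\rm op}\ge s\Big)\le2r\exp\Big(-\frac{s^2}{8\sum_tc_t^2}\Big).\tag{6}$$

## III. Mirror descent with correlation tests

Let $N$ be the largest power of two with $2N\le T$. The algorithm takes $N$ steps of two rounds each. Its parameters are

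$$K=4\kappa^2+2\Lambda,\qquad b_0=27\Lambda,\qquad k_0=12\sqrt{\Lambda K},$$

$$\Delta=\sqrt m\,b_0k_0+140(qb_0^2+\varrho k_0^2),\qquad\gamma_t=t/N,\qquad\bar R=\sqrt{R^2+\Lambda},$$

$$\frac1\eta=\frac{1000\,V\Lambda}{\bar R}\sqrt{\frac Nn}+\frac{2L}N\mathbf 1\{R^2\le N\}.$$

The dyadic intervals are obtained from $[N]$ by repeated halving, so there are fewer than $2N$ of them. The left and right halves of $I$ are $I^-$ and $I^+$.

---

**Algorithm 1** Mirror descent with correlation tests

Set $p=p_0=\mathbf 1$ and $w_0=z_0=\operatorname{argmin}_{\mathcal W}\Phi$. For $t=1,\dots,N$:

1. Broadcast $y_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}z_{t-1}$. Let $\nabla_t^{\rm med}$ be a report within dual distance $2V$ of more than half of the reports.
2. Broadcast $y_t$ again and receive $\nabla_t^i$. Set $x_t^i=(\nabla_t^i-\nabla_t^{\rm med})/(4V)$, and replace it by $0$ if its dual norm exceeds $1$.
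3. Set $\xi_t=\nabla_t^{\rm med}+4V\sum_ip_{t-1}^ix_t^i/|p_{t-1}|$.
4. Set $z_t=\operatorname{argmin}_{z\in\mathcal W}\{\eta\gamma_t\langle\xi_t,z\rangle+D(z,z_{t-1})\}$ and $w_t=\frac{t-1}{t+1}w_{t-1}+\frac2{t+1}z_t$.
5. For each dyadic interval $I$ ending at $t$, shortest first, run Tests A, B, and C below. Then set $p_t=p$.

Return $w_N$.

---

The tests use three statistics,

$$A_t^i=\langle x_t^i,z_t\rangle,\qquad B_t^i=\chi(x_t^i),\qquad C_t^i=\phi(x_t^i).$$

Let $\omega_t=\gamma_tm/(4|p_{t-1}|)$ and $D_I=\sum_{t\in I}D(z_t,z_{t-1})$. For any array $v=(v_t^i)$, define

$$v^i[I]=\frac1{\sqrt{|I|}}\sum_{t\in I}\omega_tv_t^i,\qquad\mathring v^i[I]=v^i[I]-\frac1{|\Omega|}\sum_{j\in\Omega}v^j[I].$$

The master can compute the first quantity but not the second. All tests are invariant under a common shift, so they act in the same way on both.

**Trim$(Y,b,k)$.** Put $\bar b=b+k\sqrt{2/n}$ and $s_i=(|Y_i-\operatorname{median}(Y)|-2\bar b)_+^2$. While $\sum_ip^is_i>3k^2$, multiply each $p^i$ by $1-s_i/\max\{s_j:p^j>0\}$.

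**Test A.** Run Trim$(A[I],\,9\sqrt\Lambda,\,4\sqrt{D_I+\Lambda})$.

**Test B.** Set $p^i=0$ unless $\|B^i[I]-B^j[I]\|_{\rm op}\le12\sqrt\Lambda$ for more than $m/2$ indices $j$.

**Test C** (for $|I|>1$). Call $a\in\mathbb R^r$ *$I$-tame* if $\|a\|_2\le2\kappa$ and $|\langle C_t^i,a\rangle|\le\sqrt{2\Lambda}$ for all $i\in[m]$ and $t\in I$. Repeat the following.

1. Let $M$ be the symmetric matrix for which $a^\top Ma=\operatorname{Cov}_p(\langle C[I^-],a\rangle,\langle C[I^+],a\rangle)$. Find a feasible $Z$ whose value is within $\Delta$ of
$$\max\big\{\langle M,Z\rangle:\ Z\succeq0,\ \operatorname{tr}Z\le\kappa^2,\ (C_t^i)^\top ZC_t^i\le1\ \text{ for } i\in[m],\,t\in I\big\}.\tag{7}$$
2. If $\langle M,Z\rangle\le\Delta$, stop.
3. Write $Z^{1/2}MZ^{1/2}=OSO^\top$ with $O$ orthogonal and $S$ diagonal. Draw uniform sign vectors $\varsigma$ until $a=Z^{1/2}O\varsigma$ is $I$-tame.
4. Run Trim$(\langle C[I^-],a\rangle,b_0,k_0)$ and Trim$(\langle C[I^+],a\rangle,b_0,k_0)$. If $p$ did not change, stop.

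Step 3 is the rounding of [15]. Every draw satisfies $a^\top Ma=\operatorname{tr}S=\langle M,Z\rangle$. By the inequalities of Markov and Hoeffding, a draw fails to be tame with probability at most $1/4+2mNe^{-\Lambda}\le1/2$. Note also that $a_wa_w^\top$ is feasible in (7) for every $\|w\|\le1$, whatever the faulty machines send.

If $|p|$ ever falls below $m/4$, the master resets $p=\mathbf 1$ and runs no further tests. This rule ensures that $\omega_t\le1$ always. It is never invoked on the events of Section IV.

*Remark 1:* Each update in Trim sets a positive weight to zero. The whole run therefore solves at most $N+m$ semidefinite programs, each of order $r$ with at most $mN+1$ linear constraints. The remaining work consists of $N$ mirror steps and, in expectation, polynomially many arithmetic operations, matrix decompositions, and evaluations of $\|\cdot\|_*$, $\phi$, and $\chi$. This is our meaning of polynomial time. As usual, mirror steps and matrix decompositions are treated as exact.

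Let $\nabla_t=\nabla F(y_t)$ and $\bar\nabla_t=|\Omega|^{-1}\sum_{i\in\Omega}\nabla_t^i$. The analysis controls three errors:

$$E_0=\sum_t\gamma_t\langle\nabla_t-\bar\nabla_t,z_t-w^\star\rangle,$$

$$E_1=\Big|\sum_t\gamma_t\langle\xi_t-\bar\nabla_t,z_t\rangle\Big|,\qquad E_2=\Big\|\sum_t\gamma_t(\xi_t-\bar\nabla_t)\Big\|_*.$$

The first is ordinary sampling error. The other two come from not knowing $\Omega$.

## IV. Convergence analysis

Let $\mathcal F_t$ contain everything that occurs before the second samples of step $t$ are drawn. The vector $\nabla_t^{\rm med}$ exists and lies within $2V$ of a good report, hence within $3V$ of $\nabla_t$. No good report is therefore replaced in step 2. Given $\mathcal F_t$, the vectors $x_t^i$, $i\in\Omega$, are i.i.d. in the dual unit ball. We denote their mean by $\mu_t$. Both $\omega_t$ and $z_{t-1}$ are $\mathcal F_t$-measurable. We write $\mathsf D=D_{[N]}$.

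### A. Three events

The point $z_t$ depends on the current reports, so $A_t^i$ is correlated with the current noise. The first event charges this correlation to the movement of the iterates.

**Proposition 2:** With probability at least $1-5Ne^{-\Lambda}$:

1. for every dyadic $I$, the vector $\mathring A[I]$ is $(9\sqrt\Lambda,4\sqrt{D_I+\Lambda})$-regular;
2. $E_0\le36V\sqrt{N/m}\,(\bar R+\mathsf D/\bar R)$.

Call this $\mathsf{Event}_A$.

*Proof:* See Appendix B. ∎

**Proposition 3:** With probability at least $1-4Nmre^{-\Lambda}$, we have $\|\mathring B^i[I]\|_{\rm op}\le6\sqrt\Lambda$ for all $i\in\Omega$ and all dyadic $I$. Call this $\mathsf{Event}_B$.

*Proof:* The matrix $\mathring B^i[I]$ is a sum of $|I|$ martingale differences of norm at most $2/\sqrt{|I|}$. Apply (6) and a union bound. ∎

The third event covers all tame directions at once, although the tame set depends on the data and may be much larger than $\{a_w:\|w\|\le1\}$. Write $Y_I(a)=\langle\mathring C[I],a\rangle\in\mathbb R^m$.

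**Proposition 4:** With probability at least $1-8Ne^{-\Lambda}$, for every dyadic $I$ and every $I$-tame $a$:

1. $Y_I(a)$ is $(b_0,k_0)$-regular;
2. if $|I|>1$, then $|\langle Y_{I^-}(a),Y_{I^+}(a)\rangle_\Omega|\le k_0(\sqrt m\,b_0+k_0)$.

Call this $\mathsf{Event}_C$.

*Proof:* See Appendix C. ∎

The three events hold together with probability at least $1-17Nmre^{-\Lambda}\ge1-\delta$.

### B. Key upper bounds

**Lemma 5:** If $Y$ is $(b,k)$-regular and $p$ is safe, then Trim$(Y,b,k)$ keeps $p$ safe and ends with $\Gamma_p(Y)\le44(qb^2+\varrho k^2)$.

*Proof:* See Appendix D. ∎

**Proposition 6:** On the three events, the weights are always safe. Moreover, for every dyadic $I$ and every $\|w\|\le1$, the weights $p=p_{\max I}$ satisfy

$$\Gamma_p(\mathring A[I])\le44\big(81q\Lambda+16\varrho(\mathsf D+\Lambda)\big),$$

$$\Gamma_p(\langle\mathring B[I],U_w\rangle)\lesssim q\Lambda,\qquad\Gamma_p(Y_I(a_w))\lesssim\Lambda\Delta.$$

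*Proof:* See Appendix E. ∎

A machine influences the iterates before it is removed. The next lemma bounds this influence over the whole run.

**Lemma 7:** Let $|v_t^i|\le1$, and let $\bar v_t$ be the average of $v_t^i$ over $\Omega$. Suppose that the weights are safe and nonincreasing, and that $\Gamma_{p_{\max I}}(\mathring v[I])\le\Gamma$ for every dyadic $I$. Then

$$\Big|\sum_t\omega_t\sum_ip_{t-1}^i(v_t^i-\bar v_t)\Big|\le4q+2\Lambda\sqrt{2qN\Gamma}.$$

*Proof:* See Appendix F. ∎

**Lemma 8:** On the three events,

$$E_1\le850\,V\Lambda\sqrt{N/n}\,(\bar R+\mathsf D/\bar R)+O\big(V\Lambda^{3/2}\alpha\sqrt N\big),$$

$$E_2\lesssim V\beta\Lambda^{5/2}\sqrt N\,\big(\alpha+\kappa/\sqrt n\big).$$

*Proof:* See Appendix G. ∎

### C. Statistical error bound

**Theorem 9:** Let $F$ be convex and $L$-smooth, and let Assumption 1 hold. Given a mirror map of radius $R$ and a $(\kappa,\beta)$-splitting, Algorithm 1 satisfies, with probability at least $1-\delta$,

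$$F(w_N)-F(w^\star)\lesssim L\min\Big\{\frac1T,\frac{R^2}{T^2}\Big\}+V\Lambda^{5/2}\Big(\frac{R+\beta\kappa}{\sqrt{(1-2\alpha)mT}}+\frac{\beta\alpha}{\sqrt T}\Big).$$

*Proof:* Work on the three events. Let $G_t=\sum_{s\le t}\gamma_s$, so that $\gamma_t/G_t=2/(t+1)$ and $\gamma_t^2/(2G_t)\le1/N$. Apply smoothness between $y_t$ and $w_t$, and then convexity at $w_{t-1}$ and $w^\star$. This gives

$$G_tF(w_t)\le G_{t-1}F(w_{t-1})+\gamma_tF(w^\star)+\gamma_t\langle\nabla_t,z_t-w^\star\rangle+\frac LN\|z_t-z_{t-1}\|^2.$$

The optimality condition of the mirror step gives

$$\eta\gamma_t\langle\xi_t,z_t-w^\star\rangle\le D(w^\star,z_{t-1})-D(w^\star,z_t)-D(z_t,z_{t-1}).$$

We have $D(w^\star,z_0)\le R^2$ and $G_N\ge N/2$. Also, $\sum_t\|z_t-z_{t-1}\|^2\le\min\{2\mathsf D,4N\}$. Summing over $t$ yields

$$\frac N2\big(F(w_N)-F(w^\star)\big)\le\frac{R^2-\mathsf D}\eta+\min\Big\{\frac{2L\mathsf D}N,4L\Big\}+E_0+E_1+E_2.\tag{8}$$

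Insert Proposition 2 and Lemma 8. Use the first entry of the minimum if $R^2\le N$, and the second otherwise. By the choice of $\eta$, the total coefficient of $\mathsf D$ is nonpositive. The right side of (8) is therefore at most a constant times

$$L\min\{1,R^2/N\}+V\Lambda\bar R\sqrt{N/n}+V\beta\Lambda^{5/2}\sqrt N\,(\alpha+\kappa/\sqrt n).$$

Finally, use $\bar R\le R+\sqrt\Lambda$, $N>T/4$, and $n=(1-2\alpha)m$. ∎

**Corollary 10:** For an arbitrary norm, suppose that a matrix $H$ is given with $\|w\|\le\|Hw\|_2\le\kappa\|w\|$ for all $w$. Then Algorithm 1 runs in polynomial time and achieves (2) with $\kappa$ in place of $\tau$. By John's theorem, such a matrix always exists with $\kappa\le\sqrt d$.

*Proof:* Take $\phi(x)=H^{-\top}x$, $a_w=Hw$, $\chi=0$, $\beta=1$, and $\Phi(w)=\frac12\|Hw\|_2^2$. ∎

*Remark 2:* For linear losses the reports are i.i.d. vectors. The bound on $E_2$ then shows that $\sum_t\gamma_t\xi_t/G_N$ is within dual distance $\tilde O(V\beta(\alpha+\kappa/\sqrt n)/\sqrt T)$ of the corresponding average of good samples. This extends the polynomial-time corruption term $\tilde O(\alpha/\sqrt T)$ for untrusted batches [12] from $\ell_1$ to every norm supplied with such a matrix $H$.

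## V. Symmetric and unitarily invariant case

Corollary 10 can be wasteful when $m$ is small relative to $d$. For the usual families of norms we now obtain the correct dependence on $m$ as well.

*Definition 4:* Identify $\mathbb R^d$ with the block-diagonal matrices having a fixed pattern of possibly rectangular blocks. Let $\sigma(w)\in\mathbb R^{d_0}$ list the singular values of all blocks in decreasing order. A norm is *invariant* if $\|w\|=g(\sigma(w))$ for a norm $g$ that is unchanged by permutations and sign changes.

Blocks of size one give all symmetric norms, and a single block gives all unitarily invariant norms. The maximum of the spectral norms of several layers is another example. By von Neumann's trace inequality, $\|x\|_*=g_*(\sigma(x))$. In particular, the dual norm is monotone in the singular values.

Let $J=1+\lfloor\log_2d_0\rfloor$. For $0\le j<J$, let $\lambda_j$ be the value of $g_*$ on a vector with $2^j$ ones and all other entries zero. Define

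$$\tau=\max_{0\le j\le l<J}\ 2^{(j-l)/2}\,\frac{\lambda_l}{\lambda_j}.\tag{9}$$

This number is computed from $J$ evaluations of the dual norm. For $\ell_p$ and Schatten-$p$ norms, it equals $1$ if $p\le2$ and has order $d_0^{1/2-1/p}$ if $p>2$.

**Lemma 11:** Every invariant norm has a $(\sqrt J\tau,2J)$-splitting of size $Jd$, evaluated by one singular value decomposition. It also has an explicit mirror map with $R^2\le5J^3\tau^2$ on the unit ball.

*Proof:* See Appendix H. ∎

**Theorem 12:** Let the norm be invariant, let $F$ be convex and $L$-smooth, and let Assumption 1 hold. For every $\alpha<1/2$, Algorithm 1 runs in polynomial time and satisfies, with probability at least $1-\delta$,

$$F(w_N)-F(w^\star)\lesssim L\min\Big\{\frac1T,\frac{J^3\tau^2}{T^2}\Big\}+V\Lambda^{5/2}\Big(\frac{J^{3/2}\tau}{\sqrt{(1-2\alpha)mT}}+\frac{J\alpha}{\sqrt T}\Big).$$

*Proof:* Combine Theorem 9, Lemma 11, and Remark 1. ∎

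**Theorem 13:** Let $\mathcal W$ be the unit ball of any invariant norm, and let $mT\ge d_0$. For every algorithm, efficient or not, there are linear losses satisfying Assumption 1 and an attack by at most $\alpha m$ machines such that the output $\hat w$ satisfies

$$F(\hat w)-F(w^\star)\gtrsim V\Big(\frac\tau{\sqrt{mT}}+\frac\alpha{\sqrt T}\Big)$$

with probability at least $1/7$.

*Proof:* See Appendix I. ∎

The second term of this lower bound is known [2], [3]. We include its short proof for completeness. Theorem 12 also applies to nonconvex steepest descent, including the geometries of sign descent and Muon.

**Corollary 14:** Let the norm be invariant. Suppose that $F$ is $L$-smooth but possibly nonconvex on $\mathbb R^d$, that Assumption 1 holds everywhere, and that $F(y_0)-\inf F\le F_0$. In polynomial time and

$$\tilde O\Big(\Big(1+\frac{LF_0}{\epsilon^2}\Big)\Big(1+\frac{V^2}{\epsilon^2}\Big(\frac{\tau^2}{n}+\alpha^2\Big)\Big)\Big)$$

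rounds, one can generate points at which $\|\nabla F\|_*$ averages at most $\epsilon$, with probability at least $1-\delta$.

*Proof:* Take $S=\lceil8LF_0/\epsilon^2\rceil$ steps with stepsize $h=\sqrt{2F_0/(LS)}$. At the current point $y$, apply Theorem 12 to the linear losses $w\mapsto\langle\nabla f(y;\zeta),w\rangle$ on the unit ball, with accuracy $\epsilon/2$ and failure probability $\delta/S$. Its output $w$ satisfies

$$F(y+hw)\le F(y)-h\|\nabla F(y)\|_*+h\epsilon/2+Lh^2/2.$$

Move to $y+hw$. Summation bounds the average by $\sqrt{2LF_0/S}+\epsilon/2\le\epsilon$. ∎

## VI. Conclusion

Efficient Byzantine learning does not require a smooth dual norm. In every symmetric or unitarily invariant geometry, with $\alpha$ bounded away from $1/2$, a polynomial-time algorithm attains the minimax statistical error up to logarithms. The faults then cost what they cost in one dimension, again up to logarithms.

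We do not claim optimality of the logarithmic factors, of the term involving $L$, or of the dependence on $1-2\alpha$. The semidefinite programs make the algorithm considerably more expensive than that of [1]. For norms outside the invariant class, the sampling term in Corollary 10 may exceed the minimax one.

## Appendix

### A. Proof of Lemma 1

Let $h=\sqrt\Lambda$. Then $\sum_{\sigma\in h\mathbb Z^\Omega}e^{-h\|\sigma\|_1}\le(1+3e^{-\Lambda})^m\le2$. By Markov's inequality and a union bound, with probability at least $1-2e^{-s}$, every $\sigma\in h\mathbb Z^\Omega$ satisfies

$$\langle\sigma,Y\rangle_\Omega-h\|\sigma\|_1\le4\|\sigma\|_2^2+\Theta+s.$$

Give $\sigma_i$ the sign of $Y_i$, and let $|\sigma_i|$ be the largest multiple of $h$ not exceeding $(|Y_i|-h)_+/8$. The left side is then at least $8\|\sigma\|_2^2$, so $4\|\sigma\|_2^2\le\Theta+s$. Since $(|Y_i|-9h)_+\le8|\sigma_i|$, the claim follows.

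### B. Proof of Proposition 2

Fix $\|w\|\le1$ and bounded $\mathcal F_t$-measurable vectors $c_t\in\mathbb R^\Omega$. We first show that

$$\mathbb E\exp\Big(\sum_{t\in I}\Big[\sum_{i\in\Omega}c_t^i\langle x_t^i-\mu_t,z_t-w\rangle-4\|c_t\|_2^2\Big]-D_I\Big)\le1.\tag{10}$$

Let $\Psi(v)=\max_{z\in\mathcal W}\{\langle v,z-w\rangle-D(z,z_{t-1})\}$. This function vanishes at $0$ and is $2$-Lipschitz in $\|\cdot\|_*$. It is also $1$-smooth, being the conjugate of a $1$-strongly convex function up to a linear term. Put $X_t=\Psi(\sum_{i\in\Omega}c_t^i(x_t^i-\mu_t))$.

Condition on $\mathcal F_t$. Adding the independent centered summands one at a time and using smoothness gives $\mathbb EX_t\le2\|c_t\|_2^2$. Changing $x_t^i$ changes $X_t$ by at most $4|c_t^i|$. The bounded differences inequality therefore gives $\mathbb Ee^{X_t-\mathbb EX_t}\le e^{2\|c_t\|_2^2}$. Whatever the points $z_t$ are, the exponent in (10) is at most $\sum_{t\in I}(X_t-4\|c_t\|_2^2)$. Iterated conditioning proves (10).

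For part 1, let $\sigma^\circ$ be $\sigma\in\mathbb R^\Omega$ with its average subtracted. Take $w=0$ and $c_t=\omega_t\sigma^\circ/\sqrt{|I|}$. The entries of $\sigma^\circ$ sum to zero, so the double sum in (10) equals $\langle\sigma,\mathring A[I]\rangle_\Omega$. Also, $\sum_{t\in I}\|c_t\|_2^2\le\|\sigma\|_2^2$. Apply Lemma 1 with $\Theta=D_I$ and $s=\Lambda$, and take a union bound over $I$.

For part 2, take $I=[N]$, $w=w^\star$, and $c_t^i=-\theta\gamma_t/|\Omega|$, where $\theta=\bar R\sqrt{m/N}$. With probability at least $1-e^{-\Lambda}$,

$$\frac{E_0}{4V}\le\frac{\mathsf D+\Lambda}\theta+\frac{8\theta N}m\le\sqrt{N/m}\,(9\bar R+\mathsf D/\bar R).$$

### C. Proof of Proposition 4

*A fixed direction.* For $a\in\mathbb R^r$, let $v_t^i$ be $\langle C_t^i,a\rangle$ clipped to $[-3\sqrt\Lambda,3\sqrt\Lambda]$. Call $a$ *typical* if, for every dyadic $I$, the vector $\mathring v[I]$ is $(b_0,k_0)$-regular and, when $|I|>1$,

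$$|\langle\mathring v[I^-],\mathring v[I^+]\rangle_\Omega|\le\tfrac12k_0(\sqrt m\,b_0+k_0).\tag{11}$$

The clipped values of the good machines are conditionally i.i.d. Their common mean cancels in $\langle\sigma,\mathring v[I]\rangle_\Omega=\langle\sigma^\circ,v[I]\rangle_\Omega$. Hoeffding's lemma thus gives, for any $\mathcal F_{\min I}$-measurable $\sigma$,

$$\mathbb E\big[\exp\langle\sigma,\mathring v[I]\rangle_\Omega\mid\mathcal F_{\min I}\big]\le\exp(9\Lambda\|\sigma\|_2^2/2).\tag{12}$$

Apply Lemma 1 to $\mathring v[I]/(3\sqrt\Lambda)$ with $\Theta=0$ and $s=K$. Regularity on $I$ fails with probability at most $2e^{-K}$.

Next apply (12) on $I^+$, with $\sigma$ a multiple of the restriction of $\mathring v[I^-]$ to $\Omega$. Except with probability $2e^{-K}$, the left side of (11) is at most $3\sqrt{2\Lambda K}\le k_0/2$ times the Euclidean norm of that restriction. Under regularity this norm is at most $\sqrt m\,b_0+k_0$. Hence a fixed $a$ is atypical with probability at most $8Ne^{-K}$.

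*Most directions.* Let $\mathcal B$ be the random set of atypical directions, and let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^r$. By Fubini's theorem and Markov's inequality,

$$\mathcal N(\mathcal B)\le e^{\Lambda-K}$$

with probability at least $1-8Ne^{-\Lambda}$. Fix any run of the algorithm for which this holds.

*All tame directions.* Let $a$ be $I$-tame, and draw $g\sim\mathcal N$. The density of $a\pm g$ with respect to $\mathcal N$ has second moment $e^{\|a\|_2^2}\le e^{4\kappa^2}$. By Cauchy–Schwarz, each of $a+g$, $a-g$, and $g$ lies in $\mathcal B$ with probability at most $e^{-\Lambda/2}<1/8$. Moreover, $|\langle C_t^i,g\rangle|\le\sqrt{2\Lambda}$ for all $i,t$, except with probability $2mNe^{-\Lambda}<1/4$.

There is therefore a $g$ for which all three directions are typical and none is clipped on $I$. Since $Y_I(a)$ is the midpoint of $Y_I(a+g)$ and $Y_I(a-g)$, it is regular. The quadratic form $Q(a)=\langle Y_{I^-}(a),Y_{I^+}(a)\rangle_\Omega$ satisfies

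$$Q(a)=\tfrac12Q(a+g)+\tfrac12Q(a-g)-Q(g),$$

so (11) gives part 2.

### D. Proof of Lemma 5

At least $m/2-q=n/2$ good entries lie weakly on each side of the median. Regularity therefore gives $|\operatorname{median}(Y)|\le\bar b$. It follows that

$$s_i\le(|Y_i|-b)_+^2,\qquad|Y_i|\le3\bar b+\sqrt{s_i}.$$

The good machines contribute at most $k^2$ to $\sum_ip^is_i$. Whenever an update occurs, the faulty machines thus contribute at least $2k^2$. The weight removed from machine $i$ is proportional to $p^is_i$, so safety is preserved.

At termination, $\sum_{i\notin\Omega}p^iY_i^2\le18q\bar b^2+6k^2$. Use $q\bar b^2\le2qb^2+2\varrho k^2$, and add $4qb^2+2k^2$ for the first term of the exposure.

### E. Proof of Proposition 6

*Safety and Tests A and B.* On the three events, every input to Trim is regular after a common shift. For Test C this uses the fact that an $I$-tame direction is tame on both halves of $I$. Test B removes no good machine. By Lemma 5 and induction, the weights remain safe, and by (4) they are never reset.

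Exposure cannot increase as the weights decrease, so Lemma 5 gives the first bound. A machine that survives Test B is within $12\sqrt\Lambda$ of a good machine, and hence has $\|\mathring B^i[I]\|_{\rm op}\le18\sqrt\Lambda$. This gives the second bound.

*Test C always stops in step 2.* Suppose instead that $\langle M,Z\rangle>\Delta$ and that neither call to Trim changes $p$. Put $Y=Y_{I^-}(a)$ and $Y'=Y_{I^+}(a)$. By Lemma 5, both have exposure at most $\Gamma_1=44(qb_0^2+\varrho k_0^2)$. Both sum to zero over $\Omega$. With $u=p-\mathbf 1_\Omega$, Proposition 4 and (4)–(5) give

$$\begin{aligned}\langle M,Z\rangle=a^\top Ma&=\langle Y,Y'\rangle_\Omega+\sum_iu_iY_iY'_i-\frac{\langle u,Y\rangle\langle u,Y'\rangle}{|p|}\\&\le k_0(\sqrt m\,b_0+k_0)+\Gamma_1+2\Gamma_1\le\Delta.\end{aligned}$$

This is a contradiction. Since $a_wa_w^\top$ is feasible in (7), the weights at the end of Test C satisfy

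$$\operatorname{Cov}_p\big(Y_{I^-}(a_w),Y_{I^+}(a_w)\big)\le2\Delta\qquad\text{for all }\|w\|\le1.\tag{13}$$

*From covariance to variance.* Fix $w$ and write $Y_I=Y_I(a_w)$. The direction $a_w$ is tame on every interval. Define

$$X_I(p)=\operatorname{Cov}_p(Y_I,Y_I)-\langle Y_I,Y_I\rangle_\Omega.$$

We claim that, at all times after $I$ has been tested,

$$X_I(p)\le4q+3\Delta\log_2|I|.\tag{14}$$

For $|I|=1$, the entries of $Y_I$ are bounded by $2$, so $X_I(p)\le4q$. For longer intervals, $Y_I=(Y_{I^-}+Y_{I^+})/\sqrt2$, and therefore

$$X_I(p)=\tfrac12\big(X_{I^-}(p)+X_{I^+}(p)\big)+\operatorname{Cov}_p(Y_{I^-},Y_{I^+})-\langle Y_{I^-},Y_{I^+}\rangle_\Omega.$$

Both halves are tested before $I$. When Test C on $I$ ends, the last two terms total at most $3\Delta$, by (13) and Proposition 4. Afterwards $X_I(p)$ cannot increase. This proves (14) by induction.

*From variance to exposure.* Let $Y=Y_I$, $P=\sum_{i\notin\Omega}p^iY_i^2$, and $\Gamma_0=4qb_0^2+2k_0^2\le\Delta$. Regularity gives $\sum_{i\in\Omega}(1-p^i)Y_i^2\le\Gamma_0$. Since $Y$ sums to zero over $\Omega$, (4) and Cauchy–Schwarz give

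$$|\langle p,Y\rangle|\le\sqrt{q\Gamma_0}+\sqrt{|p|P/2}.$$

Using $(s+s')^2\le3s^2+\frac32s'^2$ and $q/|p|\le2$, we obtain $\langle p,Y\rangle^2/|p|\le6\Gamma_0+\frac34P$. Hence $X_I(p)\ge P/4-7\Gamma_0$. Together with (14), this yields $\Gamma_p(Y)\le\Gamma_0+P\lesssim\Lambda\Delta$.

### F. Proof of Lemma 7

Put $e_t^i=\omega_t(v_t^i-\bar v_t)$ and $e_I=\sum_{t\in I}e_t=\sqrt{|I|}\,\mathring v[I]$. Since $|e_t^i|\le2$ and at most $2q$ weight is ever removed, replacing $p_{t-1}$ by $p_t$ changes the sum by at most $4q$.

Telescope $p_t-p_N$ along the dyadic intervals containing $t$. Only left halves contribute, because a right half has the same endpoint as its parent. Using $\langle\mathbf 1_\Omega,e_{[N]}\rangle=0$, we get

$$\sum_t\langle p_t,e_t\rangle=\langle p_N-\mathbf 1_\Omega,e_{[N]}\rangle+\sum_{I:\,|I|>1}\langle u_I,e_{I^-}\rangle,$$

where $u_I=p_{\max I^-}-p_{\max I}$.

By (5), the first term is at most $\sqrt{qN\Gamma}$ in absolute value, and the term of $I$ is at most $\sqrt{\|u_I\|_1|I^-|\Gamma}$. Among intervals of one length, the vectors $u_I$ record removals during disjoint periods, so $\sum_I\|u_I\|_1\le2q$. By Cauchy–Schwarz, each length contributes at most $\sqrt{2qN\Gamma}$. Finally, $1+\log_2N\le2\Lambda$.

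### G. Proof of Lemma 8

Let $\bar x_t$ be the average of $x_t^i$ over $\Omega$. Then

$$\gamma_t(\xi_t-\bar\nabla_t)=\frac{16V}m\,\omega_t\sum_ip_{t-1}^i(x_t^i-\bar x_t).$$

For $E_1$, apply Lemma 7 to $v=A$ with the first bound of Proposition 6. Since $q\varrho/m^2\le1/(2n)$,

$$E_1\le O(V\Lambda^{3/2}\alpha\sqrt N)+32\sqrt{704}\,V\Lambda\sqrt{N(\mathsf D+\Lambda)/n}.$$

Now use $32\sqrt{704}\le850$ and $\sqrt{\mathsf D+\Lambda}\le\bar R+\mathsf D/\bar R$.

For $E_2$, pair the sum with any $\|w\|\le1$. The identity (3) applies to every $x_t^i$, including the faulty ones. Apply Lemma 7 to the arrays $\langle B_t^i,U_w\rangle$ and $\langle C_t^i,a_w\rangle$. Proposition 6 holds uniformly in $w$, and $q\le\Delta$, so

$$E_2\lesssim\frac{V\beta}m\Lambda^{3/2}\sqrt{Nq\Delta}.$$

The arithmetic–geometric mean inequality gives $\sqrt{q\sqrt m\,b_0k_0}\le qb_0+\sqrt m\,k_0$. Thus $\sqrt{q\Delta}\lesssim qb_0+\sqrt{m\varrho}\,k_0$. The claim follows from $b_0\lesssim\Lambda$, $k_0\lesssim\kappa\Lambda$, and $\sqrt{m\varrho}/m=1/\sqrt n$.

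### H. Proof of Lemma 11

*Layers.* Fix a Borel rule for choosing blockwise singular value decompositions. Let $x_{(j)}$ be the part of $x$ carried by the singular values with indices in $[2^j,2^{j+1})$. If $\|x\|_*\le1$, monotonicity gives $\sigma_{2^j}(x)\le1/\lambda_j$. Hence

$$\|x_{(j)}\|_{\rm op}\le1/\lambda_j,\qquad\|x_{(j)}\|_2\le2^{j/2}/\lambda_j.\tag{15}$$

Let $\|w\|\le1$. Pairing $w$ with the partial isometry formed from its top $2^l$ singular vectors shows that its top $2^l$ singular values sum to at most $\lambda_l$. In particular, $\sigma_{2^l}(w)\le2^{-l}\lambda_l$. Write $w_{<j}=\sum_{l<j}w_{(l)}$ and $w_{\ge j}=w-w_{<j}$. By (9),

$$\|w_{<j}\|_1\le\lambda_j,\qquad\|w_{\ge j}\|_2^2\le\sum_{l\ge j}2^{-l}\lambda_l^2\le J\tau^22^{-j}\lambda_j^2.\tag{16}$$

*The splitting.* Define

$$\phi(x)=\frac1{\sqrt J}\big(2^{-j/2}\lambda_jx_{(j)}\big)_j,\qquad a_w=\frac1{2\sqrt J}\Big(\frac{2^{j/2}w_{\ge j}}{\lambda_j}\Big)_j,$$

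$$\chi(x)=\bigoplus_j\lambda_jx_{(j)},\qquad U_w=\frac1{2J}\bigoplus_j\frac{w_{<j}}{\lambda_j}.$$

The identity in (3) holds with $\beta=2J$, because $\langle x,w\rangle=\sum_j\langle x_{(j)},w_{\ge j}+w_{<j}\rangle$. By (15), $\|\phi(x)\|_2\le1$ and $\|\chi(x)\|_{\rm op}\le1$. By (16), $\|a_w\|_2\le\sqrt J\tau/2$ and $\|U_w\|_1\le1/2$. The identity then gives $|\langle\phi(x),a_w\rangle|\le1/(2J)+1/2\le1$.

*The mirror map.* For $1<s\le2$, the function $\frac12\|\cdot\|_{S_s}^2$ is $(s-1)$-strongly convex with respect to the Schatten norm $\|\cdot\|_{S_s}$ [21]. Take $s=1+1/J$, for which $\|c\|_{S_s}\le\|c\|_1\le2\|c\|_{S_s}$. Then $2J\|c\|_{S_s}^2$ is $1$-strongly convex in the nuclear norm. Set

$$\Phi_j(w)=\lambda_j^{-2}\min_{a+c=w}\big\{2^{j-1}\|a\|_2^2+2J\|c\|_{S_s}^2\big\},\qquad\Phi=2J\sum_j\Phi_j.$$

Each $\Phi_j$ is a Moreau envelope, hence differentiable. Taking convex combinations of minimizing pairs $(a,c)$ shows that $\Phi_j$ is $1$-strongly convex with respect to the norm

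$$\nu_j(w)=\lambda_j^{-1}\min_{a+c=w}\big(2^j\|a\|_2^2+\|c\|_1^2\big)^{1/2}.$$

By (15), $\langle x_{(j)},w\rangle\le\sqrt2\,\nu_j(w)$ whenever $\|x\|_*\le1$. Thus $\|w\|^2\le2J\sum_j\nu_j(w)^2$, and $\Phi$ is $1$-strongly convex with respect to $\|\cdot\|$. On the unit ball, the choice $a=w_{\ge j}$, $c=w_{<j}$ and (16) give $0\le\Phi_j\le J\tau^2/2+2J$. Since $\tau\ge1$, we conclude that $0\le\Phi\le5J^3\tau^2$.

### I. Proof of Theorem 13

We construct two random instances. In each, the expected error is at least a quarter of an upper bound on the error. The error is then at least an eighth of that bound with probability at least $1/7$, and the same holds for some fixed instance. The larger of the two resulting bounds proves the theorem.

*The sampling term.* Let $j\le l$ attain (9), and put $h=2^{l-j}$. Choose $h$ matrices with disjoint supports, each having $2^j$ entries equal to $1/\lambda_j$ on the diagonals of the blocks and zeros elsewhere. Call them $v_1,\dots,v_h$. Each has dual norm $1$, and every signed sum of all of them has dual norm $\tau\sqrt h$. Rounding $|S|$ up to a power of two and using (9) also gives

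$$\Big\|\sum_{s\in S}\pm v_s\Big\|_*\le\tau\sqrt{2|S|}.\tag{17}$$

Draw $\theta$ uniformly from $\{\pm1\}^h$, and let $\varepsilon=\frac1{16}\sqrt{h/(mT)}\le\frac1{16}$. A sample consists of a uniform index $s\in[h]$ and a sign $\varsigma$ with mean $\varepsilon\theta_s$. Its loss is $-\frac V2\varsigma\langle v_s,w\rangle$. All machines behave correctly. Then

$$F(\hat w)-F(w^\star)=\frac{V\varepsilon}{2h}\Big(\tau\sqrt h-\sum_s\theta_s\langle v_s,\hat w\rangle\Big)\le\frac{V\varepsilon\tau}{\sqrt h}=\frac{V\tau}{16\sqrt{mT}}.$$

Let $\hat\theta_s$ be the posterior mean of $\theta_s$. The quantity $\mathbb E|\hat\theta_s|$ equals the total variation distance between the laws of the data given $\theta_s=1$ and $\theta_s=-1$. Flipping $\theta_s$ gives Kullback–Leibler divergence at most $4\varepsilon^2mT/h$, so Pinsker's inequality yields $\mathbb E|\hat\theta_s|\le1/8$. Integrate (17) over the level sets of $|\hat\theta|$ and apply Jensen's inequality:

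$$\mathbb E\sum_s\theta_s\langle v_s,\hat w\rangle\le\mathbb E\Big\|\sum_s\hat\theta_sv_s\Big\|_*\le\tau\Big(2\sum_s\mathbb E|\hat\theta_s|\Big)^{1/2}\le\frac{\tau\sqrt h}2.$$

The expected error is therefore at least $V\tau/(64\sqrt{mT})$.

The same matrices justify the inequality $R\ge\tau/\sqrt2$ stated in Section I. Normalize $\min_{\mathcal W}\Phi=0$, and let $\Phi^*$ be the conjugate of $\Phi$ restricted to $\mathcal W$. This conjugate is $1$-smooth, so for every $u>0$,

$$u\tau\sqrt h\le R^2+\mathbb E\,\Phi^*\Big(u\sum_s\theta_sv_s\Big)\le R^2+\frac{u^2h}2.$$

Take $u=\tau/\sqrt h$.

*The Byzantine term.* We use the two-point contamination argument of [22]. Keep only $v_1$ and one sign $\theta$, and take $\varepsilon=\alpha/(32\sqrt T)$. The laws $P_\pm$ of the $T$ samples of one machine are within total variation distance $\pi=\alpha/16$. Hence there are laws $Q_\pm$ with

$$(1-\pi)P_++\pi Q_+=(1-\pi)P_-+\pi Q_-.$$

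Select each machine independently with probability $\pi$, and let the selected machines report according to $Q_\theta$. If more than $\alpha m$ are selected, make no attack. By Markov's inequality, this exception has probability at most $1/16$. The two transcripts are therefore within total variation distance $1/8$. The error $\frac{V\varepsilon}2(1-\theta\langle v_1,\hat w\rangle)$ is at most $V\varepsilon$ and has expectation at least $7V\varepsilon/16$.
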